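# Dynamic Interday and Intraday Scheduling with A Priori Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the joint interday and intraday scheduling model of Zacharias, Liu, and Begen, every request receives an irrevocable day and time slot. The optimality gap of their heuristic, SRIS, is bounded instance by instance. We give guarantees that hold a priori. The horizon is infinite with discount factor $\gamma$, the book starts empty and has no booking limits, and each day's demand is observed before it is booked. We assume i.i.d. demand with finite mean and a mild nondegeneracy condition on costs. For their single-provider queueing cost, with general service times, no-shows, walk-ins, and arbitrary nonnegative cost coefficients, we construct a policy that costs at most 5 times the optimum. The factor is 3 when the expected daily workload fits into the workday. In the same cost class, SRIS and every other policy built on one nested sequence of schedules can be arbitrarily far from optimal. For an arbitrary nonnegative multimodular cost, we prove an additive bound that implies the factor $\max\{3,1/(1-\gamma)\}$. All guarantees hold against the lower bound that allows appointment times to be reshuffled. Against that bound, the order $1/(1-\gamma)$ is best possible for general multimodular costs.

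**Keywords:** dynamic programming • discrete convexity • approximation guarantees • appointment scheduling

## 1. Introduction

An appointment is a promise of a day and of a time. The day determines how long the patient waits for access. The time determines congestion in the clinic and the provider's idle time and overtime. Both promises are often made before the scheduler knows how many patients the day will finally hold. This matters because the best timetable for twenty patients need not contain the best timetable for eighteen.

Zacharias et al. (2022) formulate the joint problem as a Markov decision process (MDP) and bracket its value. Their feasible policy, sequentially refinable intraday scheduling (SRIS), fills every day along one nested sequence of timetables. Their lower bound, reoptimized intraday scheduling (ROIS), may reshuffle appointment times at the last moment. The two differ by less than 1% in their experiments. Their analysis leaves open how large the gap can be, and whether some tractable policy is always within a fixed factor of the optimum.

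We answer both questions for their queueing model of a clinic, under the assumptions of Section 3.1. The gap of SRIS is unbounded, and no other choice of nested sequence repairs it. A policy that gives different templates to different days is always within a factor of 5.

The main difficulty is that a day's template must be chosen when its first patient is booked. We simulate an allocation policy in the background and reproduce each unit of its daily capacity after a fixed lag. The lags are long enough for every template to be known when it is needed. They are short enough for the added delay to be covered by the intraday cost of the simulated policy.

After reviewing the literature, we set up the model. We then present a policy for general multimodular costs, followed by the constant-factor result for the queueing cost. Finally, we prove two lower bounds. Proofs are in the appendices.

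## 2. Related Literature

### 2.1. Intraday Scheduling

Kaandorp and Koole (2007) optimize a single day's schedule through multimodularity. Zacharias and Yunes (2020) establish multimodularity under general service times, no-shows, and walk-ins. Armony et al. (2019) and Zhou et al. (2021) give asymptotically optimal schedules for one session with a known number of patients. Hesaraki et al. (2022) develop a heuristic for online booking into a fixed template.

### 2.2. Interday and Allocation Scheduling

Allocation scheduling decides only how many waiting patients to serve next (Gerchak et al. 1996). Truong (2015) proves that the optimal allocation can be announced in advance at no cost, a property called successive refinability. Stein et al. (2018) and Keyvanshokooh et al. (2020) give worst-case guarantees for online reservation models with rewards. Sauré et al. (2020) combine advance scheduling with idle time and overtime costs.

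Charging delay against a convex processing cost is a familiar idea in speed scaling (Gupta et al. 2011, Bansal et al. 2013), and our delay bound is in that spirit. There, the processing cost depends only on the load. Here it also depends on slots promised earlier.

### 2.3. Multimodularity and Discrete Convexity

Multimodularity is due to Hajek (1985), and Murota (2005) relates it to L-convexity. Decomposing the difference of two vectors into level sets is a standard device in that theory (Murota 2003). We use it to prove a completion inequality, which resembles the multiple exchange property known for a different function class (Murota 2016).

### 2.4. Positioning and Contribution

The closest work is Zacharias et al. (2022). We take from it the model, the ROIS bound, and the convexity of the optimal intraday cost in the number of patients. We take successive refinability from Truong (2015). We know of no earlier a priori approximation factor for the joint model.

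Theorems 1 and 2 below replace the instance-by-instance guarantee of Zacharias et al. (2022, theorem 2, proposition 1, and corollary 2) by a priori guarantees for new policies. Proposition 1 shows that new policies are necessary for a constant factor. Proposition 2 shows that multimodularity alone cannot give a constant factor against ROIS.

## 3. Dynamic Programming Framework

### 3.1. Interday and Intraday Scheduling Model

Periods are indexed by $t=1,2,\ldots$, and *day $t$* is the workday whose schedule becomes final in period $t$. A day has $n$ slots. A schedule is a vector $\mathbf x\in\mathbb Z_+^n$ with $|\mathbf x|$ patients, and $\mathbf e_s$ is the $s$th unit vector.

The book is initially empty. In period $t$, the scheduler observes $d_t$ requests and irrevocably gives each a slot on some day $\tau\ge t$. There are no booking limits. The $d_t$ are i.i.d. copies of a random variable $d$ with mean $\lambda<\infty$.

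Let $\mathbf x_t$ be the final schedule of day $t$, and let $q_t$ be the number of patients then booked on later days. Thus $q_0=0$ and $q_t=q_{t-1}+d_t-|\mathbf x_t|$. With daily delay cost $c\ge0$, intraday cost $g$, and $\gamma\in(0,1)$, a nonanticipative policy $\mu$ costs

$$V^\mu=\mathbb E\sum_{t\ge1}\gamma^{t-1}\big[c(q_{t-1}+d_t)+g(\mathbf x_t)\big].\tag{1}$$

Let $V=\inf_\mu V^\mu$. This is the infinite-horizon problem of Zacharias et al. (2022), averaged over the first demand.

We assume that $g\ge0$ is multimodular. For integer vectors $P$ with $P_0\le P_1\le\dots\le P_n$, put $\hat g(P)=g(P_1-P_0,\dots,P_n-P_{n-1})$. Multimodularity is equivalent to

$$\hat g(P)+\hat g(Q)\ge \hat g(P\vee Q)+\hat g(P\wedge Q)\tag{2}$$

for all such $P$ and $Q$ (Murota 2005). We write $P(\mathbf x)$ for the vector of prefix sums of $\mathbf x$, with $P_0(\mathbf x)=0$.

Let $h(b)=\min\{g(\mathbf x):|\mathbf x|=b\}$, and fix a minimizer $\mathbf r_b$. The function $h$ is discretely convex (Zacharias et al. 2022, lemma 3). The following assumption is in force throughout.

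**Assumption 1.** *The function $h$ has a minimizer $\bar b$, and $h(1)-h(0)\le\gamma c/(1-\gamma)$.*

The inequality says that treating a lone patient costs no more than postponing that patient forever.

### 3.2. Allocation Scheduling Model

An allocation policy chooses only the number $b_t$ of waiting patients to serve on day $t$, and it pays $h(b_t)$ in place of $g(\mathbf x_t)$ in (1). Let $V^r$ be its optimal cost. This is the cost of ROIS (Zacharias et al. 2022, theorem 4). Because $g(\mathbf x)\ge h(|\mathbf x|)$, we have $V^r\le V$.

Summing the recursion for $q_t$ gives

$$\mathbb E\sum_t\gamma^{t-1}|\mathbf x_t|=\frac{\lambda}{1-\gamma}-(1-\gamma)\,\mathbb E\sum_t\gamma^{t-1}q_t .\tag{3}$$

Hence, for any affine function $\varphi$ with slope $\theta$,

$$V^\mu=F+\mathbb E\sum_t\gamma^{t-1}\big[\kappa q_t+g(\mathbf x_t)-\varphi(|\mathbf x_t|)\big],\tag{4}$$

where

$$F=\frac{c\lambda+\varphi(\lambda)}{1-\gamma},\qquad \kappa=\gamma c-(1-\gamma)\theta .$$

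The same identities hold for allocation policies.

A *reference pair* $(a,\theta)$ consists of an integer $a\ge1$ and a slope $\theta\le\gamma c/(1-\gamma)$ with $h(a)-h(a-1)\le\theta\le h(a+1)-h(a)$. Given such a pair, take $\varphi(b)=h(a)+\theta(b-a)$ and define

$$h^-(b)=(h-\varphi)(\min\{b,a\}),\qquad h^+(b)=(h-\varphi)(\max\{b,a\}).$$

Then $\kappa\ge0$ and $h=\varphi+h^-+h^+$. Both $h^-$ and $h^+$ are nonnegative and convex, with $h^-$ nonincreasing and $h^+$ nondecreasing. The *base pair* is $(1,h(1)-h(0))$. For this pair, $h^-\equiv0$.

Our policies simulate the one-dimensional MDP

$$\bar V(z)=\min_{0\le b\le z}\{h^+(b)+G(z-b)\},\qquad G(y)=\kappa y+\gamma\,\mathbb E\bar V(y+d).\tag{5}$$

Let $\pi(z)$ be the largest minimizer, and let $f(z)=z-\pi(z)$. The next lemma is standard (Truong 2015). We include a proof because its construction is used later.

**Lemma 1.** *The functions $\pi$ and $f$ are nondecreasing, and $\pi(z)\ge1$ for $z\ge1$.*

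The *virtual system* receives the actual demands and evolves by

$$y_0=0,\qquad z_t=y_{t-1}+d_t,\qquad b_t=\pi(z_t),\qquad y_t=f(z_t).$$

Its cost is $W=\mathbb E\sum_t\gamma^{t-1}[\kappa y_t+h^+(b_t)]$. Every allocation policy serves at most $d_1$ patients on day 1, so (4) gives

$$V^r\ge F+W+\mathbb E h^-(d).\tag{6}$$

For the base pair, $V^r=F+W$, and $\pi$ is an optimal allocation policy.

## 4. A Policy for General Multimodular Costs

### 4.1. Completing a Partly Booked Day

A day may receive fewer patients than its template was designed for. The following inequality bounds the resulting cost.

**Lemma 2.** *Let $\mathbf v\le\mathbf r_B$ be a schedule with $j$ patients, and let $0\le u\le B-j$. There is a schedule $\mathbf x\ge\mathbf v$ with $j+u$ patients such that*
$$g(\mathbf x)\le h(B)+h(u)-h(B-j).$$

The bound equals $h(u)$ if nobody has been booked, and it equals $h(B)$ if the template is filled.

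### 4.2. Layers and Lags

Let $L(y)=\min\{i\ge0:f^i(y)=0\}$ be the time that the virtual system needs to clear $y$ patients without new arrivals. Lemma 1 shows that $L$ is nondecreasing and that $L(y)\le y$. The *horizon* in period $t$ is $H_t=t+L(y_t)$.

We call the $k$th unit of daily capacity *layer $k$*. Its marginal cost, threshold, and lag are

$$\eta_k=h^+(k)-h^+(k-1),\qquad w_k=\min\{z:\pi(z)\ge k\},\qquad \ell_k=L(f(w_k)).$$

Layers that $\pi$ never reaches are ignored.

**Lemma 3.**

*(i) If $k\le\pi(z)$, then $\ell_k\le L(f(z))$. If $\ell_k<L(f(z))$, then $k\le\pi(z)$.*

*(ii) For every layer, $\kappa\sum_{i=0}^{\ell_k-1}\gamma^i\le\eta_k$.*

Set $b_\sigma=y_\sigma=0$ for $\sigma\le0$.

**Definition 1.** Layer $k$ is *open* on day $\tau$ if, with $\sigma=\tau-\ell_k$,
$$b_\sigma\ge k\quad\text{or}\quad L(y_{\sigma-1})>\ell_k .$$

The first condition reproduces the virtual system's use of layer $k$ after $\ell_k$ days. The second adds enough capacity to make the definition predictable.

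**Lemma 4.**

*(i) The horizon $H_t$ is nondecreasing in $t$.*

*(ii) For $\tau\le H_t$, the set of layers open on day $\tau$ is determined by $d_1,\dots,d_t$. It contains no layer above $\max_{\sigma\le t}b_\sigma$.*

*(iii) For every layer $k$ and every demand sequence,*
$$\sum_\tau\gamma^{\tau-1}\mathbf 1\{k\text{ is open on day }\tau\}\le\sum_\sigma\gamma^{\sigma-1}\mathbf 1\{b_\sigma\ge k\}\big(1+\mathbf 1\{y_\sigma>0\}\big).$$

### 4.3. The Policy and Its Guarantee

**Algorithm 1 (Lagged-Template Scheduling, LTS).** Fix a reference pair. Day $\tau$ has capacity
$$B_\tau=a+\#\{k>a:k\text{ is open on day }\tau\}$$
and template $\mathbf r_{B_\tau}$. In period $t$:

1. Observe $d_t$ and update the virtual system.
2. Assign each request to the earliest day $\tau\ge t$ that has fewer than $B_\tau$ patients.
3. Give each request assigned to a day $\tau>t$ any free place in that day's template.
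4. Place the requests assigned to day $t$ so as to minimize $g$, keeping earlier bookings fixed.

LTS uses the same two computations as ROIS: the MDP (5) and multimodular minimization with a fixed number of patients. Step 4 is of the second kind, because $g(\mathbf v+\cdot)$ is multimodular.

**Theorem 1.** *For every nonnegative multimodular $g$ and every reference pair, LTS is nonanticipative and*

$$V^{\rm LTS}\le F+W+2\,\mathbb E\sum_t\gamma^{t-1}h^+(b_t)\mathbf 1\{y_t>0\}+\frac{\mathbb Eh^-(d)}{1-\gamma}.\tag{7}$$

*In particular,*
$$V^{\rm LTS}-F\le3(V^r-F)+\frac{\mathbb Eh^-(d)}{1-\gamma}.$$

The factor 3 multiplies only the excess of ROIS over the linear lower bound $F$.

**Corollary 1.**

*(i) With the base pair,*
$$V^{\rm LTS}-V^r\le2\,\mathbb E\sum_t\gamma^{t-1}h^+(b_t)\mathbf 1\{y_t>0\}.$$
*Thus LTS is optimal if the allocation policy $\pi$ never carries a patient over.*

*(ii) If $h(0)+\lambda\,(c+h(1)-h(0))\ge0$, then the base pair gives $V^{\rm LTS}\le3V^r$. This includes every nondecreasing $g$.*

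*(iii) For every nonnegative multimodular $g$, either the base pair or the pair $(\bar b,0)$ gives*
$$V^{\rm LTS}\le\max\{3,\ 1/(1-\gamma)\}\,V^r.$$

## 5. A Constant Factor for the Clinic Cost

By a *clinic cost* we mean the queueing cost used by Zacharias et al. (2022). It is a sum of expected idle time, overtime, waiting of booked patients, and waiting of walk-ins, with nonnegative weights $c_i,c_o,c_s,c_u$. Appendix B gives the definition. Let $N$ be the length of the workday, $m$ the expected work brought by one booking, and $I(\mathbf x)$ the expected idle time.

Such a cost has two further properties. A template can be truncated cheaply, and an overloaded template can be extended cheaply. Let $\mathbf x^{[j]}$ consist of the $j$ earliest patients of $\mathbf x$.

**Lemma 5.** *Let $g$ be a clinic cost.*

*(i) If $j'\le j\le|\mathbf x|$, then $g(\mathbf x^{[j]})\le g(\mathbf x)+h(j')$.*

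*(ii) There is a slot $s^*$ with the following property. If $|\mathbf x|\le B<b$ and $mB\ge I(\mathbf 0)+I(\mathbf x)$, then*
$$g\big(\mathbf x+(b-B)\mathbf e_{s^*}\big)\le g(\mathbf x)+2h(b).$$

For the rest of this section, use the base pair. Define the average daily count and intraday cost of ROIS by

$$\beta=(1-\gamma)\,\mathbb E\sum_t\gamma^{t-1}b_t,\qquad A=(1-\gamma)\,\mathbb E\sum_t\gamma^{t-1}h(b_t),$$

and let $B=1+\max\{\lfloor\beta\rfloor,\bar b\}$. Choose $\mathbf r_B$ so that $P(\mathbf r_B)\ge P(\mathbf r_{B-1})$. This is possible because, by (2), the componentwise maximum of the two prefix-sum vectors is again optimal for $B$ patients.

In period $t$, the *virtual plan* allots $\pi(f^{\sigma-t}(z_t))$ patients to each day $\sigma\ge t$. By Lemma 1 and $z_t\ge f(z_{t-1})$, no day's allotment decreases from period $t-1$ to period $t$. The increases total $d_t$, and the final allotment of day $\sigma$ is $b_\sigma$. This is Truong's successive refinability. It lets us label each new request by a pair $(\sigma,k)$, meaning that it is the $k$th patient of virtual day $\sigma$.

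**Algorithm 2 (Two-Template Scheduling, TTS).** A day has template $\mathbf r_B$ if layer $B$ is open on it, and template $\mathbf r_{B-1}$ otherwise. Book a request labeled $(\sigma,k)$ as follows.

1. If $k<B$, use the earliest free place in the template of day $\sigma$.
2. If $k=B$, use the earliest free place in the template of day $\sigma+\ell_B$.
3. If $k>B$, add the patient to slot $s^*$ of day $\sigma$, outside the template.

**Theorem 2.** *Let $g$ be a clinic cost satisfying Assumption 1, and use the base pair.*

*(i) If $c_im\beta-g(\mathbf 0)\le A$, then $V^{\rm LTS}\le5V^r$. Otherwise, TTS is nonanticipative and $V^{\rm TTS}\le5V^r$. In either case, the selected policy costs at most $5V$.*

*(ii) If $\lambda m$ plus the expected daily walk-in work is at most $N$, then $V^{\rm LTS}\le3V^r\le3V$.*

The constants do not depend on the demand distribution, the discount factor, or any parameter of the clinic.

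## 6. Contrast with SRIS and ROIS

Call $\mu$ a *chain policy* if there is a fixed sequence $\mathbf s_0\le\mathbf s_1\le\cdots$, with $|\mathbf s_b|=b$, that contains every final schedule used by $\mu$. The rule for choosing days is unrestricted. SRIS is a chain policy.

**Proposition 1.** *For every $\varepsilon\in(0,1/10]$, there is an instance covered by Theorem 2(ii), with $n=6$ and $\gamma=1/(1+\varepsilon^2)$, in which every chain policy costs at least $V/(11\varepsilon)$.*

LTS costs at most $3V$ on these instances. The next result shows that Corollary 1(iii) has the right order, and that the last term of (7) cannot be dropped.

**Proposition 2.** *For every $\gamma\in[1/2,1)$, there is an instance with a nonnegative multimodular cost satisfying Assumption 1 in which*
$$V\ge\frac{V^r}{32(1-\gamma)}>0.$$

Proposition 2 limits every guarantee stated against ROIS. It does not rule out better guarantees against $V$ itself.

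## 7. Conclusion

In the model of Section 3.1 with a clinic cost, committing to appointment times raises the cost by at most a factor of 5. A policy with this guarantee can be built from a one-dimensional MDP and static daily schedules. No chain policy has a constant guarantee.

We do not claim that the constants 3 and 5 are tight, and we report no numerical comparison. On the instances tested by Zacharias et al. (2022), SRIS is already within 1% of optimal. Our guarantees assume that (5) is solved exactly. Our policies also use the whole day's demand before booking it, as model (1) permits, whereas SRIS can answer requests one at a time. A constant guarantee under that stricter protocol is left open.

## Appendix A. Proofs

**Proof of Lemma 1.** In (5), costs are nonnegative, action sets are finite, and never serving has finite cost. Value iteration from zero therefore converges to the finite function $\bar V$, and $\pi$ is optimal (Bertsekas 2012, chapter 4).

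Suppose that $G$ is convex and nondecreasing, with increments $G_j=G(j)-G(j-1)$. Merge the nondecreasing sequences $(\eta_k)$ and $(G_j)$ by repeatedly taking the smaller next term, preferring $\eta_k$ in ties. The minimum in (5) is $G(0)$ plus the sum of the first $z$ merged terms. It is therefore convex and nondecreasing in $z$. By induction and passage to the limit, $\bar V$ and $G$ have these properties.

Among the first $z$ merged terms, $\pi(z)$ come from $(\eta_k)$ and $f(z)$ come from $(G_j)$. Both counts are nondecreasing in $z$. The first term is $\eta_1=0$, because $a\ge1$. ∎

**Proof of Lemma 2.** Let $P=P(\mathbf r_u)$ and $\Delta=P(\mathbf r_B)-P$, so that $\Delta_0=0$ and $\Delta_n=B-u$. Let $\Lambda$ be the set of integers $\alpha$ with $\min_s\Delta_s<\alpha\le\max_s\Delta_s$. It contains $\Lambda_0=\{1,\dots,B-u\}$.

Let $\chi^\alpha$ be the indicator vector of $\{s:\Delta_s\ge\alpha\}$. For $T\subseteq\Lambda$, put $P^T=P+\sum_{\alpha\in T}\chi^\alpha$, and let $\mathbf x^T$ be its vector of successive differences. Then

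$$x^T_s=r_{u,s}+\#\{\alpha\in T:\Delta_{s-1}<\alpha\le\Delta_s\}-\#\{\alpha\in T:\Delta_s<\alpha\le\Delta_{s-1}\}.$$

Because $\Delta_s-\Delta_{s-1}=r_{B,s}-r_{u,s}$, the entry $x^T_s$ lies between $r_{u,s}$ and $r_{B,s}$. Hence $\mathbf x^T$ is a schedule. Moreover,
$$\mathbf x^\emptyset=\mathbf r_u,\qquad \mathbf x^\Lambda=\mathbf r_B,\qquad |\mathbf x^T|=u+|T\cap\Lambda_0|.$$

Take $\alpha<\alpha'$ in $\Lambda\setminus T$. The vectors $P^T+\chi^\alpha+\chi^{\alpha'}$ and $P^T+\mathbf 1$ have minimum $P^T+\chi^\alpha$ and maximum $P^T+\chi^{\alpha'}+\mathbf 1$. Adding $\mathbf 1$ does not change $\hat g$, so (2) shows that $T\mapsto g(\mathbf x^T)$ is supermodular. In particular,

$$g(\mathbf x^T)+g(\mathbf x^{\Lambda\setminus T})\le h(u)+h(B).\tag{A.1}$$

For every slot with $v_s>r_{u,s}$, put into $T$ any $v_s-r_{u,s}$ integers from $(\Delta_{s-1},\Delta_s]$. There are enough of them because $v_s\le r_{B,s}$. This selects at most $j$ integers in total. Add elements of $\Lambda_0$ until $|T\cap\Lambda_0|=j$, which is possible because $j\le B-u$.

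In the slots just considered, $x^T_s\ge v_s$ by construction. In the others, $v_s\le\min\{r_{u,s},r_{B,s}\}\le x_s^T$. Finally, $|\mathbf x^T|=u+j$ and $|\mathbf x^{\Lambda\setminus T}|=B-j$, so (A.1) proves the claim. ∎

**Proof of Lemma 3.** (i) If $k\le\pi(z)$, then $w_k\le z$ and hence $\ell_k\le L(f(z))$. If $k>\pi(z)$, then $w_k>z$ and hence $\ell_k\ge L(f(z))$.

(ii) We show by induction on $y\ge1$ that

$$G_y\ge\kappa\sum_{i=0}^{L(y)-1}\gamma^i.\tag{A.2}$$

Convexity of $\bar V$ gives $G_y\ge\kappa+\gamma[\bar V(y)-\bar V(y-1)]$. The bracket is the $y$th merged term in the proof of Lemma 1. It is nonnegative, which proves (A.2) when $f(y)=0$. If $f(y)\ge1$, the bracket is at least $G_{f(y)}$. The induction hypothesis then applies, because $f(y)<y$ and $L(f(y))=L(y)-1$.

The $w_k$th merged term is $\eta_k$. If $f(w_k)\ge1$, then $\eta_k\ge G_{f(w_k)}$, and (A.2) gives the claim. Otherwise $\ell_k=0$. ∎

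**Proof of Lemma 4.** (i) We have $y_{t+1}\ge f(y_t)$, so $L(y_{t+1})\ge L(y_t)-1$.

(ii) Let $\tau\le H_t$ and $\sigma=\tau-\ell_k$. If $\sigma\le t$, both conditions of Definition 1 are known in period $t$. By Lemma 3(i), they imply $b_\sigma\ge k$ and $b_{\sigma-1}\ge k$, respectively.

If $\sigma>t$, then $H_{\sigma-1}\ge H_t\ge\tau$ for every continuation of the demand sequence. This says that $L(y_{\sigma-1})\ge\ell_k+1$, so the layer is open regardless of future demand. In this case $\ell_k<\tau-t\le L(y_t)$, and hence $k\le b_t$.

(iii) Each $\sigma$ with $b_\sigma\ge k$ opens the layer on day $\sigma+\ell_k$. Each $\sigma$ with $L(y_\sigma)>\ell_k$ opens it on day $\sigma+\ell_k+1$, and such a $\sigma$ has $b_\sigma\ge k$ and $y_\sigma>0$. These are all the days on which the layer is open, and none precedes its $\sigma$. ∎

**Proof of Theorem 1.** Fix a demand sequence, and for the moment regard all the capacities $B_\tau$ as given.

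*Backlog.* Step 2 yields $q_t=(q_{t-1}+d_t-B_t)^+$. Put

$$p_t=\#\{(\sigma,k):k\le b_\sigma,\ \sigma\le t<\sigma+\ell_k\},\qquad \nu_t=\#\{k:b_{t-\ell_k}\ge k\}.$$

Then $\nu_t\le B_t$ and $p_t=p_{t-1}+b_t-\nu_t$. The nonnegative quantity $y_t+p_t$ therefore changes by $d_t-\nu_t$ in period $t$. By induction,

$$q_t\le y_t+p_t.\tag{A.3}$$

*Nonanticipativity.* Fix $t$ and let $T=H_t$. Replace all demands after period $t$ by zero. By Lemma 4(ii), the capacities of days $1,\dots,T$ do not change. Neither do the assignments to these days of the requests from periods $1,\dots,t$.

For the modified sequence, $y_T=0$ and $H_T=T$. If $\sigma\le T$ and $k\le b_\sigma$, Lemmas 3(i) and 4(i) give $\sigma+\ell_k\le H_\sigma\le T$. Hence $p_T=0$, and (A.3) gives $q_T=0$. Thus every request received by period $t$ is booked no later than day $H_t$. By Lemma 4(ii), all templates needed in period $t$ are then known.

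*Delay cost.* If $y_\sigma=0$, all layers $k\le b_\sigma$ have lag zero. Lemma 3(ii) therefore gives

$$\sum_t\gamma^{t-1}\kappa p_t=\sum_\sigma\gamma^{\sigma-1}\sum_{k\le b_\sigma}\kappa\sum_{i=0}^{\ell_k-1}\gamma^i\le\sum_\sigma\gamma^{\sigma-1}h^+(b_\sigma)\mathbf 1\{y_\sigma>0\}.\tag{A.4}$$

*Intraday cost.* Suppose that day $t$ has $j$ patients at the start of period $t$. They occupy places of $\mathbf r_{B_t}$, and $u=\min\{d_t,B_t-j\}$ patients are added. Apply Lemma 2 and subtract $\varphi(j+u)=\varphi(B_t)+\varphi(u)-\varphi(B_t-j)$. Because $B_t\ge a$,

$$g(\mathbf x_t)-\varphi(|\mathbf x_t|)\le h^+(B_t)+[h^+(u)-h^+(B_t-j)]+[h^-(u)-h^-(B_t-j)].$$

The first bracket is nonpositive. The second is zero if $u=B_t-j$, and it is at most $h^-(d_t)$ otherwise. Hence

$$g(\mathbf x_t)-\varphi(|\mathbf x_t|)\le h^+(B_t)+h^-(d_t).\tag{A.5}$$

Because $\eta_k$ is nondecreasing, $h^+(B_t)$ is at most the sum of $\eta_k$ over the layers $k>a$ open on day $t$. By Lemma 4(iii),

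$$\sum_t\gamma^{t-1}h^+(B_t)\le\sum_\sigma\gamma^{\sigma-1}h^+(b_\sigma)\big(1+\mathbf 1\{y_\sigma>0\}\big).\tag{A.6}$$

Substituting (A.3)–(A.6) into (4) proves (7). The right-hand side of (7) is at most $F+3W+\mathbb Eh^-(d)/(1-\gamma)$, and $W\le V^r-F$ by (6). ∎

**Proof of Corollary 1.** For the base pair, $h^-\equiv0$ and $V^r=F+W$. This gives (i). The condition in (ii) says that $F\ge0$, in which case $F+3W\le3V^r$.

For (iii), use (ii) if $h(1)\ge h(0)$. Otherwise $\bar b\ge1$, and $(\bar b,0)$ is a reference pair with $F\ge0$. Compare $F+3W+\mathbb Eh^-(d)/(1-\gamma)$ with (6) term by term. ∎

**Proof of Theorem 2.** The virtual system is optimal for allocation scheduling, so

$$V^r=\frac{c\lambda+A}{1-\gamma}+\gamma c\,\mathbb E\sum_t\gamma^{t-1}y_t.\tag{A.7}$$

*Bounds for LTS.* Adding a patient reduces expected idle time by at most $m$ and reduces no other component of the cost. Hence $h(1)-h(0)\ge-c_im$, and $h^+(b)\le h(b)+c_imb-g(\mathbf 0)$. Corollary 1(i) gives

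$$V^{\rm LTS}\le V^r+\frac{2\,[A+c_im\beta-g(\mathbf 0)]}{1-\gamma}.$$

By (A.7), this is at most $5V^r$ when $c_im\beta-g(\mathbf 0)\le A$.

Under the hypothesis of (ii), $m\lambda\le I(\mathbf 0)$, because $I(\mathbf 0)$ is at least $N$ minus the expected walk-in work. Also $\beta\le\lambda$ by (3). Thus $c_im\beta\le c_iI(\mathbf 0)\le g(\mathbf 0)$, and the bound is at most $3V^r$.

*Feasibility of TTS.* Suppose that a request is labeled $(\sigma,k)$ in period $t$, and let $z=f^{\sigma-t}(z_t)$. Then $z\ge1$ and $k\le\pi(z)$. Lemma 3(i) gives $\ell_k\le L(f(z))=H_t-\sigma$. Every booking thus falls on or before day $H_t$, and its template is known by Lemma 4(ii).

Step 1 sends at most $B-1$ patients to any day. Step 2 sends at most one, and only to a day on which layer $B$ is open. A free place therefore always exists.

*Delay cost of TTS.* Relative to the virtual system, only the patients labeled $(\sigma,B)$ are delayed further. Each is delayed by $\ell_B\le L(y_\sigma)\le y_\sigma$ days. The added cost is at most $\gamma c\,\mathbb E\sum_\sigma\gamma^{\sigma-1}y_\sigma$.

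*Intraday cost of TTS.* Assume that $c_im\beta-g(\mathbf 0)>A$. Then $c_i>0$, and $B>\beta$ gives

$$mB\ge I(\mathbf 0)+A/c_i.\tag{A.8}$$

The function $h$ is nondecreasing from $B-1$ onward. Also $h(B-1)\le A$. This is clear if $B-1=\bar b$. Otherwise, Jensen's inequality for the piecewise linear interpolation gives $h(\lfloor\beta\rfloor)\le h(\beta)\le A$.

Let $\mathbf v_t$ be the occupied part of the template of day $t$. It consists of the template's earliest places and has at least $\min\{b_t,B-1\}$ patients. We claim that

$$g(\mathbf v_t)\le A+h(B)\mathbf 1\{B\text{ is open on day }t\}+h(b_t)\mathbf 1\{b_t<B\}.\tag{A.9}$$

There are three cases.

- If $b_t<B$, apply Lemma 5(i) with $j'=b_t$.
- If $b_t\ge B$ and the template is $\mathbf r_{B-1}$, it is full and costs $h(B-1)\le A$.
- If $b_t\ge B$ and the template is $\mathbf r_B$, apply Lemma 5(i) with $j'=B-1$.

If $b_t>B$, then $P(\mathbf v_t)\ge P(\mathbf r_{B-1})$ by our choice of $\mathbf r_B$. Idle time is nonincreasing in the prefix sums by (B.1), so $I(\mathbf v_t)\le I(\mathbf r_{B-1})\le A/c_i$. By (A.8) and Lemma 5(ii), step 3 adds at most $2h(b_t)$ to the day's cost.

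Finally, Lemma 4(iii) bounds the discounted sum of the middle term of (A.9) by $2\sum_t\gamma^{t-1}h(b_t)\mathbf 1\{b_t\ge B\}$. Altogether,

$$\mathbb E\sum_t\gamma^{t-1}g(\mathbf x_t)\le\frac{A}{1-\gamma}+4\,\mathbb E\sum_t\gamma^{t-1}h(b_t)=\frac{5A}{1-\gamma}.$$

Together with the delay bound and (A.7), this gives $V^{\rm TTS}\le5V^r$. ∎

**Proof of Proposition 1.** Take $N=6$, with slots starting at times $0,1,\dots,5$. Service times equal $2+\varepsilon$, and there are no no-shows or walk-ins. Let $c_s=c_o=1$ and $c_i=c=\varepsilon^2$, so that $\gamma c/(1-\gamma)=1$. Demand is 3 with probability $\varepsilon$ and 2 otherwise. Assumption 1 holds, and $\lambda m=(2+\varepsilon)^2\le N$.

Consider the policy that books all of $d_t$ on day $t$, at times $(0,3)$ or $(0,2,4)$. These schedules cost at most $2\varepsilon^2$ and $6\varepsilon$, respectively. Therefore
$$(1-\gamma)V\le3\varepsilon^2+2\varepsilon^2+6\varepsilon^2=11\varepsilon^2.$$

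Now fix a chain $(\mathbf s_b)$. Any schedule with $b$ patients has overtime at least $b(2+\varepsilon)-6$.

Suppose first that the times of $\mathbf s_2$ are not $(0,3)$. Then either they differ by at most 2, or the later one is at least 4. In both cases $g(\mathbf s_2)\ge\varepsilon$. Hence $g(\mathbf s_b)\ge\varphi(b):=\varepsilon(b-1)$ for all $b$.

Suppose instead that they are $(0,3)$. If $\mathbf s_3$ adds a patient at or before time 3, its last patient waits at least 1. If it adds a patient later, overtime is at least 1. Hence $g(\mathbf s_b)\ge\varphi(b):=b-2$ for all $b$.

In both cases $\varphi(\lambda)\ge\varepsilon$, and the slope of $\varphi$ is at most 1, so $\kappa\ge0$. By (4), the chain policy costs at least $\varepsilon/(1-\gamma)$. ∎

**Proof of Proposition 2.** Let $K$ be the largest even integer not exceeding $1/(1-\gamma)$. We let $M\to\infty$ with $K$ and $\gamma$ fixed, and we put $M_i=M^{K+1-i}$.

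The slots are the nodes of a complete binary tree with levels $1,\dots,K$. Level $i$ has $n_i=2^{i-1}$ nodes. Order the slots so that each node lies between its left and right subtrees. For a node $v$, let $E_v^-$ be $v$ together with its left subtree, and let $E_v^+$ be $v$ together with its right subtree. Both are intervals of slots. Define

$$g(\mathbf x)=\sum_{i=1}^KM_i\sum_{v\text{ on level }i}\Big[\big(1-\mathbf x(E_v^-)\big)^++\big(1-\mathbf x(E_v^+)\big)^+\Big],$$

where $\mathbf x(E)=\sum_{s\in E}x_s$. Each term is a convex function of a difference of two prefix sums, so (2) holds.

Demand equals $n_i-1$ with probability $1/M_i$ for $i=1,\dots,K$. Otherwise it takes the *regular* value $n_K+1$. Let $c=1/M$.

*Upper bound on $V^r$.* The function $h$ is nonincreasing. Booking every node of level $i$ removes all penalties on levels $1,\dots,i$. Thus $h(n_i)=o(M_i)$ and $h(n_K)=0$, and Assumption 1 holds.

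For $i\ge2$, replace two siblings in this schedule by their parent. Among levels $1,\dots,i$, this creates only four penalties, all on level $i$. Hence $h(n_i-1)\le(4+o(1))M_i$, which also holds for $i=1$. It follows that
$$\mathbb Eh(d)\le4K+o(1),\qquad \mathbb Eh(d+1)=o(1).$$

Consider the allocation policy that serves as many patients as possible, up to $n_K$ per day. Its expected discounted delay cost is $o(1)$. It carries at least one patient over after each regular demand, and a demand is irregular with probability $o(1)$. Its expected intraday cost is therefore $o(1)$, uniformly over days $t\ge2$. Thus $V^r\le4K+o(1)$. Also $V^r\ge c\lambda>0$.

*Lower bound on $V$.* By conditioning on any randomization, it suffices to consider a deterministic policy. Follow it through $K/2$ regular demands, an event of probability $1-o(1)$. For $t\le K/2$, we have $\gamma^{t-1}\ge1/2$.

If one of these days has fewer than $n_K$ patients, some leaf is empty, and the policy costs at least $(1-o(1))M$. Otherwise, after $t-1$ regular demands, at most $t-1$ patients remain in the book. Let $S$ be the set of slots that they occupy on day $t$.

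Call $v$ *protected* if $S$ meets both $E_v^-$ and $E_v^+$. A protected node either belongs to $S$ or is the lowest common ancestor of two consecutive elements of $S$. There are therefore at most $2(t-1)$ protected nodes, and at least $K-2(t-1)$ levels have none.

Let $i$ be such a level. If $d_t=n_i-1$, one of the $n_i$ subtrees rooted on level $i$ receives no new patient. Its root is unprotected, so day $t$ costs at least $M_i$. This demand has probability $1/M_i$. Summing over these levels and over days gives

$$V\ge\frac{1-o(1)}2\sum_{t=1}^{K/2}\big(K-2(t-1)\big)=(1-o(1))\frac{K(K+2)}8 .$$

Hence $V/V^r\ge(K+2)/32-o(1)$. Because $K+2>1/(1-\gamma)$, the claim holds for large $M$. ∎

## Appendix B. The Clinic Cost

The following model is due to Zacharias and Yunes (2020), who prove that its cost is multimodular.

One provider works through $n$ slots of length $\delta=N/n$ and continues until all patients are served. Each booked patient independently shows up with probability $p$, at the start of the assigned slot. Independently, $U_s$ walk-ins arrive at the start of slot $s$, where the $U_s$ are independent with finite second moments. Service times are i.i.d. copies of a variable $R$ with finite mean and variance, so $m=p\,\mathbb ER$. Service is first come, first served, with booked patients first within a slot.

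List the booked patients in slot order. Let $S_j$ be the work brought by the first $j$ of them, counting no-shows as zero. Let $Y_s$ be the walk-in work in slots $1,\dots,s$, and put $D_s=\mathbb EY_s-s\delta$. Lindley's recursion shows that the idle time in the first $s$ slots is

$$J_s(\mathbf x)=\max_{0\le s'\le s}\big\{s'\delta-Y_{s'}-S_{P_{s'}(\mathbf x)}\big\}.\tag{B.1}$$

Write $I_s(\mathbf x)=\mathbb EJ_s(\mathbf x)$, so that $I=I_n$. The clinic cost $g(\mathbf x)$ is the sum of the following terms:

- $c_iI(\mathbf x)$ for idle time;
- $c_o\,[m|\mathbf x|+D_n+I(\mathbf x)]$ for overtime;
- $c_sp\,[m(j-1)+D_{s-1}+I_{s-1}(\mathbf x)]$ for the $j$th booked patient, if that patient is in slot $s$;
- $c_u\mathbb EU_s\,[mP_s(\mathbf x)+D_{s-1}+I_{s-1}(\mathbf x)]$ for the walk-ins of slot $s$;
- a nonnegative constant for the waiting of walk-ins behind other walk-ins of the same slot.

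Each bracket is an expected workload and is therefore nonnegative. By Lindley's recursion, adding a patient raises each subsequent expected workload by an amount between $0$ and $m$. From (B.1),

$$D_s\ge-I(\mathbf 0)\quad\text{for all }s.\tag{B.2}$$

**Proof of Lemma 5.** (i) The prefix sums of $\mathbf x^{[j]}$ are $\min\{P_s(\mathbf x),j\}$. Hence (B.1) gives
$$J_n(\mathbf x^{[j]})=\max\{J_n(\mathbf x),J_n(j\mathbf e_1)\}.$$
Because $P(j\mathbf e_1)\ge P(\mathbf r_{j'})$, it follows that $I(\mathbf x^{[j]})\le I(\mathbf x)+I(\mathbf r_{j'})$. Deleting patients increases no other cost component, and $c_iI(\mathbf r_{j'})\le h(j')$.

(ii) Define

$$\psi_j(s)=c_om+c_um\sum_{s'\ge s}\mathbb EU_{s'}+c_sp\,[m(j-1)+D_{s-1}].$$

Let $s^*$ minimize $\psi_j(s)$ over $s$. This choice does not depend on $j$.

We first bound $h(b)$ from below. Let the $j$th patient of $\mathbf r_b$ be in slot $s_j$. By (B.2) and $mB\ge I(\mathbf 0)$, the overtime bracket is at least $m(b-B)$. For the same reason, the walk-in bracket of slot $s$ is at least
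$$m\big(P_s(\mathbf r_b)-B\big)^+=m\,\#\{j>B:s_j\le s\}.$$
The bracket of the $j$th booked patient is at least $m(j-1)+D_{s_j-1}$. Keeping only the patients $j>B$, we obtain

$$h(b)\ge\sum_{j=B+1}^b\psi_j(s_j)\ge\sum_{j=B+1}^b\psi_j(s^*).\tag{B.3}$$

Now add patients $j=B+1,\dots,b$ to slot $s^*$ of $\mathbf x$, one at a time. Just before patient $j$ is added, the schedule $\mathbf x'$ has at most $j-1$ patients and satisfies $I(\mathbf x')\le I(\mathbf x)$.

Place the new patient last among those booked in the slot. This patient's bracket is at most $mP_{s^*}(\mathbf x')+D_{s^*-1}+I(\mathbf x)$. The brackets of the $|\mathbf x'|-P_{s^*}(\mathbf x')$ later booked patients rise by at most $m$ each. So do the overtime bracket and the walk-in brackets of slots $s\ge s^*$. Idle time does not rise. The total increase is thus at most
$$\psi_j(s^*)+c_sp\,I(\mathbf x).$$

By (B.2) and the hypothesis, $m(j-1)+D_{s^*-1}\ge mB-I(\mathbf 0)\ge I(\mathbf x)$. Hence $c_sp\,I(\mathbf x)\le\psi_j(s^*)$, and the increase is at most $2\psi_j(s^*)$. Summing over $j$ and applying (B.3) completes the proof. ∎
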